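# Optimal Gromov-Wasserstein maps can form an arbitrary compact set

Claude

*Autonomous unpublished manuscript*

> *I leave to the various futures (not to all) my garden of forking paths.*
> – Jorge Luis Borges

### Summary of the contributions

In his thesis [16], Vayer shows that the Gromov-Wasserstein problem with inner products, between a density on $\mathbb R^p$ and a measure on $\mathbb R^q$ with $q\le p$, amounts to choosing a matrix $P$ and solving a linear transport problem. He suggests that the optimal map $\nabla u\circ P$ should be unique up to isometries when the measures are not too symmetric. This paper determines how badly uniqueness can fail.

- Two smooth, strongly log-concave densities on $\mathbb R^d$ without any symmetry can have a whole copy of $\mathcal O(d)$ of optimal maps (Theorem 3.1).
- When $q\neq2$, every nonempty closed subset of a fixed ball of normalized matrices is exactly the set of optimal $P$ for some smooth compactly supported source and a fixed discrete target. So the optimal maps can form any compact subset of $\mathbb R^{pq-1}$, up to homeomorphism (Theorem 4.1).
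- Planar targets are an exception, because the transport cost then satisfies a differential inequality in $P$ (Theorem 5.1).
- The largest possible dimension of the set of optimal plans is exactly $pq-1$ if $q\ne2$, and $pq-2$ if $q=2$ (Corollary 5.1).

## 1 Introduction

Let $\mu\in\mathcal P(\mathbb R^p)$ and $\nu\in\mathcal P(\mathbb R^q)$ have finite second moments. Throughout, $1\le q\le p$ and $p\ge2$. We study
$$
\min_{\pi\in\Pi(\mu,\nu)}\iint\big(\langle x,x'\rangle-\langle y,y'\rangle\big)^2\,d\pi(x,y)\,d\pi(x',y').\tag{innerGW}
$$
By [16, Theorem 4.2.1], this is equivalent to maximizing $\int\langle Px,y\rangle\,d\pi$ over plans $\pi$ and matrices $P$ of fixed Frobenius norm. If $\mu$ has a density and an optimal $P$ is surjective, Brenier's theorem gives an optimal map $\nabla u\circ P$ [16, Theorem 4.2.3].

Call *symmetry* of a measure an orthogonal map, other than the identity, that preserves it. Symmetries turn optimal maps into optimal maps, so uniqueness cannot hold in general [16, Example 4.2.1]. Section 4.3 of [16] raises the following questions.

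**Problem 1.** *Suppose that $\mu$ has a density. Under which conditions is an optimal $P$ surjective? If the measures have few symmetries, is the optimal map unique up to isometries?*

**Related work.** Dumont, Lacombe and Vialard [4] proved that an optimal map exists whatever the rank of $P$. Optimal maps are explicit on the line [16, Theorem 4.2.4] and between centered Gaussians [3]. The matrix formulation also underlies duality theory [17], global solvers [14] and extensions to other costs [8]. The set of optimal matrices enters the limit laws of empirical Gromov-Wasserstein costs [13]. To our knowledge, nothing was known about the possible shapes of this set, and the earlier examples with infinitely many optimal maps all come from symmetries.

The closest precedent for our construction is in convex geometry. If $q=1$, $\mu$ is even and $\nu$ is uniform on $\{-1,1\}$, the value of the linear problem is the cosine transform $\int|\langle P,x\rangle|\,d\mu$. Every smooth even function on the sphere is the cosine transform of a signed density [15, Section 3.5]. In matrix space this mechanism only yields functions of $\langle A,P\rangle$ with $A$ of rank one. We reach every $A$ by transporting mass around a closed curve whose signed areas all vanish. Such a curve can avoid itself in $\mathbb R^3$ but not in $\mathbb R^2$, which is the source of the planar exception.

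The paper is organized as follows:

(i) Section 2 identifies optimal plans with optimal matrices and answers the question on surjectivity.

(ii) Section 3 gives the log-concave example.

(iii) Section 4 prescribes the set of optimal matrices.

(iv) Section 5 treats planar targets.

Two technical proofs are postponed to Section 7.

## 2 Optimal plans and optimal alignments

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\mathbb S$ for the unit sphere of $\mathbb R^{q\times p}$. For measures of equal finite mass, set
$$
V_\pi=\int yx^\top d\pi,\qquad h_{\mu,\nu}(P)=\max_{\pi\in\Pi(\mu,\nu)}\int\langle Px,y\rangle\,d\pi=\max_\pi\,\langle V_\pi,P\rangle .
$$
The function $h=h_{\mu,\nu}$ is convex and positively 1-homogeneous. By gluing and Cauchy-Schwarz, it depends continuously on $(\mu,\nu)$ for $W_2$, uniformly on $\mathbb S$.

The loss in (innerGW) is a constant minus $2\|V_\pi\|^2$, and
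$$
h^*:=\max_\pi\|V_\pi\|=\max_{\mathbb S}h .
$$
We denote by $\mathrm{Opt}(\mu,\nu)$ the set of optimal plans, with the weak topology. The set of *optimal alignments* is $\mathcal A(\mu,\nu)=\{P\in\mathbb S:h(P)=h^*\}$.

> **Memo 2.1 (Brenier's theorem [2, 11]).** Between two probability measures on a Euclidean space with finite second moments, the first of which has a density, exactly one plan maximizes $\int\langle x,y\rangle\,d\pi$. It is induced by the a.e. unique gradient of a convex function that pushes the first measure to the second.

The next statement complements [4], from which we borrow the decomposition along fibers.

**Proposition 2.1.** *Suppose that $\mu$ has a density and that $\nu$ is not a Dirac mass. Then $h^*>0$, every optimal plan is induced by a map, and $\pi\mapsto V_\pi/h^*$ is a homeomorphism from $\mathrm{Opt}(\mu,\nu)$ onto $\mathcal A(\mu,\nu)$. If $\nu$ also has a density, every optimal alignment is surjective.*

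*Proof.* Two comonotone real random variables have positive covariance unless one of them is constant. Hence $V_\pi$ is not constant in $\pi$, and $h^*>0$.

If $\pi$ is optimal, then $P=V_\pi/h^*$ belongs to $\mathcal A$ and $\pi$ attains $h(P)$. Conversely, let $P\in\mathcal A$ and let $\pi$ attain $h(P)$. Then $\langle V_\pi,P\rangle=h^*\ge\|V_\pi\|$, so
$$
V_\pi=h^*P .\tag{1}
$$
We show that this $\pi$ is unique and deterministic. Let $(X,Y)\sim\pi$ and write $Y=Y'+Y''$ along $H\oplus H^\perp$, where $H$ is the range of $P$. The law of $PX$ has a density on $H$. Thus $Y'=\nabla u(PX)$, with $\nabla u$ independent of $\pi$. This settles the case $H=\mathbb R^q$.

Otherwise, take $0\ne a\in\ker P$ and any $b\in H^\perp$. The conditional law of $\langle a,X\rangle$ given $PX$ is atomless, hence so is its conditional law given $Y'$. Conditionally on $Y'$, recouple $X$ and $Y''$ in two ways: independently, and so that $\langle a,X\rangle$ and $\langle b,Y''\rangle$ are comonotone. Both plans attain $h(P)$, so by (1) they have the same matrix $V$. This forces $\langle b,Y''\rangle$ to be a function of $Y'$.

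So $\nu$ is concentrated on a graph over $H$. This determines $Y$ from $X$, and it is impossible if $\nu$ has a density. Finally, a continuous bijection between compact metric spaces is a homeomorphism. ∎

> **Memo 2.2 (No small subgroups).** A subgroup of $\mathcal O(d)$ whose elements are all at operator distance less than 1 from the identity is trivial, as one sees by taking powers of an eigenvalue. By compactness of $\mathcal O(d)$, having no symmetry is therefore an open condition for weak convergence.

## 3 The log-concave case

Uniqueness already fails for very regular measures.

**Theorem 3.1 (A continuum of optimal maps without symmetry).** *Let $p=q=d$. There exist smooth, strongly log-concave densities $\mu,\nu$ without symmetry such that $\mathcal A(\mu,\nu)=d^{-1/2}\mathcal O(d)$ and all optimal maps are smooth diffeomorphisms. They can be taken equal to the standard Gaussian density outside a compact set, and arbitrarily close to it in $C^\infty$.*

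*Proof.* Let $Z$ have the standard Gaussian law $\gamma$. Choose distinct radii $r_1,\dots,r_d\in(1,2)$. Choose nonzero smooth functions $f_i$, supported in very small balls around $r_ie_i$, with $\mathbb E[Z\nabla f_i(Z)^\top]=0$. These are finitely many linear conditions. Put $f=\sum f_i$, and build $g$ in the same way with radii in $(3,4)$. For small $\varepsilon>0$ set
$$
A=\mathrm{id}+\varepsilon\nabla f,\qquad B=\mathrm{id}+\varepsilon\nabla g,\qquad \mu=A\#\gamma,\qquad\nu=B\#\gamma .
$$
These measures have the stated regularity. By the uniqueness in Memo 2.1, $\mu$ differs from $\gamma$ in each of the $d$ balls, and it agrees with $\gamma$ elsewhere. An orthogonal map preserving $\mu$ thus nearly fixes each $e_i$. By Memo 2.2, $\mu$ has no symmetry. The same holds for $\nu$.

For $R\in\mathcal O(d)$, the map $T_R=B\circ R\circ A^{-1}$ pushes $\mu$ to $\nu$. Since $\nabla g(RZ)\nabla f(Z)^\top=0$, its matrix is $V=R$. It remains to show that every other plan has $\|V\|^2<d$.

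Let $(X,Y)$ be a coupling. By polar decomposition, after applying an orthogonal map to $X$ and to $f$, we may assume that $V$ is symmetric positive semi-definite. The constants below do not depend on this map.

Since the perturbations live in disjoint annuli, $T=B\circ A^{-1}=B+A^{-1}-\mathrm{id}$ is a gradient. It is $O(\varepsilon)$-close to the identity in $C^1$, so $T^{-1}=\nabla v$ with $D^2v\succeq(1-O(\varepsilon))I$. Put
$$
Y_0=T(X),\qquad \Delta=Y-Y_0,\qquad C=\mathbb E[\Delta\Delta^\top],\qquad N=I-V=-\mathbb E[\Delta X^\top].
$$
The variables $Y$ and $Y_0$ have the same law. From $\mathbb Ev(Y)=\mathbb Ev(Y_0)$ and $\nabla v(Y_0)=X$ we get
$$
\operatorname{tr}N\ge(\tfrac12-O(\varepsilon))\operatorname{tr}C .
$$
From $\mathbb E YY^\top=\mathbb EY_0Y_0^\top$ we get $\mathbb E[\Delta Y_0^\top+Y_0\Delta^\top]=-C$. As $N$ is symmetric and $|Y_0-X|=O(\varepsilon)$, this gives $N=\frac12C+O(\varepsilon\sqrt{\operatorname{tr}C})$.

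Moreover $N\preceq I$ and $\|N\|=O(\sqrt{\operatorname{tr}C})$. Taking the inner product of the last identity with $N$ gives $\|N\|^2\le(\frac12+O(\varepsilon))\operatorname{tr}C$. Therefore
$$
\|V\|^2=d-2\operatorname{tr}N+\|N\|^2\le d-(\tfrac12-O(\varepsilon))\operatorname{tr}C,
$$
which is less than $d$ unless $Y=T(X)$. ∎

Here the optimal alignments still form an orbit of a group, although the group preserves neither measure. The next section shows that no such structure exists in general.

## 4 Prescribing the optimal alignments

**Theorem 4.1 (Every closed set occurs).**

(i) *Let $q\ne2$. There exist a closed ball $\mathcal B\subset\mathbb S$ of positive radius, made of surjective matrices, and a compactly supported $\nu\in\mathcal P(\mathbb R^q)$ with the following property. For every nonempty closed $S\subset\mathcal B$, there is $\mu\in\mathcal P(\mathbb R^p)$ with a $C_c^\infty$ density such that*
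$$\mathcal A(\mu,\nu)=S .$$
*Neither $\mu$ nor $\nu$ has a symmetry.*

(ii) *Let $q=2$. There exist closed balls $\mathcal B_1,\mathcal B_2$ of positive radius in the unit sphere of $\mathbb R^p$, and a compactly supported $\nu$, for which the same holds for every set*
$$S=\{2^{-1/2}(u_1,u_2)^\top:u_1\in S_1,\ u_2\in S_2\}$$
*with $S_k\subset\mathcal B_k$ nonempty and closed.*

By Proposition 2.1, the optimal maps can thus form a Cantor set, or any compact manifold once $p$ is large enough. When $q\ge3$ and $S=\mathcal B$, the optimal alignments do not even share their singular values. Uniqueness then fails modulo all orthogonal transformations of the two spaces.

The proof builds measures for which $h$ is known exactly near $Q=(I_q\ \ 0)\in\mathbb R^{q\times p}$.

### 4.1 Transport around a null cycle

**Definition 4.1.** A *null cycle* is a family of points $x_i,y_i\in\mathbb R^q$, indexed by $i\in\mathbb Z/\ell\mathbb Z$, such that:

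- $|x_i-y_j|=\frac12$ if $j\in\{i-1,i\}$, and $|x_i-y_j|>\frac12$ otherwise;
- the vectors $d_i=y_i-y_{i-1}$ are nonzero and $\sum_id_ix_i^\top=0$.

Its *span* is the linear span of the $d_i$.

**Lemma 4.1.** *Each coordinate axis is the span of a null cycle. If $q\ge3$, so is $\mathbb R^q$.*

*Proof.* For an axis, take $\ell=2$, $x_0=x_1=0$ and $y_1=-y_0=e_k/2$.

For $q\ge3$, let $U$ be the sequence of steps $e_3,\dots,e_q$, and let $U^{-1}$ retrace it. Let the $x_i$ be the vertices of the closed lattice path that starts at $0$ and has steps
$$
U,\ e_1,\ e_1,\ U^{-1},\ e_2,\ U,\ -e_1,\ U^{-1},\ -e_2,\ -e_2,\ U,\ -e_1,\ U^{-1},\ e_2 .
$$
Its projection on the first two coordinates is a figure eight. The crossing point $(1,0)$ is passed at two different heights, so the path is self-avoiding. Hence the midpoints $y_i=(x_i+x_{i+1})/2$ satisfy the first condition.

Each $d_i$ is the average of two consecutive steps, and is nonzero. One of them is $e_1$, so inductively the span contains every step.

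Summation by parts gives $\sum d_ix_i^\top=-\oint x\,dx^\top$, an antisymmetric matrix. Writing coordinates as superscripts, $\oint x^2dx^1=-1+1=0$. For $k\ge3$, the coordinate $x^k$ equals 1 on all steps $\pm e_1$ and 0 on all steps $\pm e_2$, so $\oint x^kdx^1=\oint x^kdx^2=0$. For $k,l\ge3$, the contributions of $U$ and $U^{-1}$ to $\oint x^kdx^l$ cancel. ∎

Given a null cycle, let $\mathcal E\subset\mathbb R^{q\times p}$ be the space of matrices whose range lies in its span. Let $P_0$ be the orthogonal projection of $Q$ on $\mathcal E$, normalized to unit norm. Set
$$
L(P)=\Lambda^{-1}\sum_i|P^\top d_i|,
$$
with $\Lambda$ chosen so that $L(P_0)=1$. The function $L$ depends only on the projection of $P$ on $\mathcal E$, and it is smooth near $P_0$.

A *profile* is a smooth radial probability density $\beta$ on $\mathbb R^p$ supported in $\{|z|\le6\}$. We put
$$
\kappa_\beta(t)=\int(t+z_1)_+\,\beta(z)\,dz .
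$$

**Lemma 4.2 (Closed form for a null cycle).** *There exist $r>0$ and a conic neighborhood of $Q$ with the following property. Let $A\in\mathcal E$ and $\rho>0$ satisfy $\rho(1+\|A\|)\le r$. There are points $x_i'=Q^\top x_i+O(\rho\|A\|)$ such that, for every profile $\beta$ and $Z\sim\beta$, the measures*
$$\mu=\sum_i\mathrm{Law}(x_i'+\rho Z),\qquad\nu=\sum_i\delta_{y_i}$$
*satisfy, on this neighborhood,*
$$
h_{\mu,\nu}(P)=\sum_i\langle Px_i',y_{i-1}\rangle+\rho\Lambda\,L(P)\,\kappa_\beta\!\left(\frac{\langle A,P\rangle}{L(P)}\right).\tag{2}
$$

*Proof.* The linear map $(\xi_i)\mapsto\sum d_i\xi_i^\top$ is onto $\mathcal E$, and it vanishes at $(Q^\top x_i)$. So we can choose the $x_i'$ with $\sum d_ix_i'^\top=\rho\Lambda A$.

Put $n_i=P^\top d_i$ and $\tau=\langle A,P\rangle/L(P)$. Define $\psi_0=|y_0|^2/2$ and
$$
\psi_i-\psi_{i-1}=\langle n_i,x_i'\rangle-\rho\tau|n_i| .
$$
This is consistent around the cycle, because the right-hand sides sum to zero.

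Send each $x$ to the point $y_j$ that maximizes the score $\langle Px,y_j\rangle-\psi_j$. As $r\to0$ and $P\to Q$, the equality $|x_i-y_i|=|x_i-y_{i-1}|$ gives $\psi_j\to|y_j|^2/2$, uniformly in $A$ and $\rho$. In this limit the best scores at $Q^\top x_i$ belong exactly to the two points $y_j$ nearest to $x_i$. So for $r$ small and $P$ near $Q$, a point $x=x_i'+\rho z$ with $|z|\le6$ is sent to $y_{i-1}$ or $y_i$.

The score of $y_i$ minus that of $y_{i-1}$ is $\rho(\langle n_i,z\rangle+\tau|n_i|)$. Since $\beta$ is radial, this is positive with probability $\theta=\mathbb P(Z_1+\tau>0)$, which does not depend on $i$. Each $y_i$ therefore receives mass $\theta+(1-\theta)=1$.

The map pushes $\mu$ to $\nu$ and maximizes the score pointwise, so it is optimal. Its value is
$$
\sum_j\psi_j+\sum_i\Big(\langle Px_i',y_{i-1}\rangle-\psi_{i-1}+\rho|n_i|\,\kappa_\beta(\tau)\Big),
$$
which is (2). Both sides of (2) are homogeneous in $P$. ∎

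We call the last term of (2) a *ridge term*. Its direction $A$ is arbitrary in $\mathcal E$, and it is linear in $\beta$.

### 4.2 Adding clusters

Fix affinely independent points $b_0,\dots,b_q\in\mathbb R^q$ and distinct positive weights $\alpha_j$ such that $\nu_0=\sum\alpha_j\delta_{b_j}$ is a probability measure with mean zero and identity covariance. Put $c_n=(\delta/n)e_1$ for $n\ge1$, where $\delta=\frac12\min|b_j|>0$.

We call the $b_j$ and the $c_n$ *centers*. For a center $c$, let $r(c)$ be one hundredth of its distance to the other centers. Note that $r(c_n)\asymp n^{-2}$.

**Lemma 4.3 (Additivity).** *There is a conic neighborhood of $Q$ with the following property. For each center $c$, let $\mu_c,\nu_c$ be measures of equal mass, supported within distance $r(c)$ of $Q^\top c$ and of $c$ respectively. If the masses are summable, then on this neighborhood*
$$h_{\sum\mu_c,\sum\nu_c}=\sum_ch_{\mu_c,\nu_c}.$$

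The proof is in Section 7.1.

### 4.3 Expanding the norm in ridge terms

A sequence is *rapidly decreasing* if it is $O(n^{-k})$ for every $k$.

**Proposition 4.1.** *Let $\mathcal E,P_0,L$ be attached to a null cycle. There exist a conic neighborhood of $P_0$ in $\mathcal E$, a constant $C$ and a positive rapidly decreasing sequence $(w_n)$ such that the following holds for all small $\eta>0$.*

*There are matrices $A_0,A_1,\ldots\in\mathcal E$ of norm at most $C/\eta$, and a closed ball $\mathcal B$ of positive radius around $P_0$ in the unit sphere of $\mathcal E$, such that for every nonempty closed $S\subset\mathcal B$ one can find profiles $\beta_n$ for which*
$$
g(P)=\langle P_0+\eta^2A_0,P\rangle+\eta^2\sum_{n\ge1}w_nL(P)\,\kappa_{\beta_n}\!\left(\frac{\langle A_n,P\rangle}{L(P)}\right)\tag{3}
$$
*satisfies $g(P)\le\|P\|$ on the neighborhood, with equality exactly when $P/\|P\|\in S$. For each $k$, the norms $\|\beta_n\|_{C^k}$ grow at most polynomially in $n$.*

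The proof is in Section 7.2.

### 4.4 Construction of the measures

*Proof of Theorem 4.1.* If $q\ne2$, use one null cycle spanning $\mathbb R^q$ and put $S_1=S$. If $q=2$, use one null cycle for each axis. Let $P_k$ and $Q_k$ be the projections of $P$ and $Q$ on the corresponding spaces $\mathcal E_k$. Let $g_k$ be given by Proposition 4.1 for $S_k$.

Fix an open cone $\mathcal N\ni Q$ of surjective matrices, independent of $\eta$, on which Lemmas 4.2 and 4.3 and Proposition 4.1 apply. Shrink the balls so that $S\subset\mathcal N$. For $P\in\mathcal N\cap\mathbb S$,
$$
G(P):=\sum_k\|Q_k\|\,g_k(P_k)\le\sum_k\|Q_k\|\,\|P_k\|\le\sqrt q ,
$$
and $G(P)=\sqrt q$ exactly on $S$. It suffices to arrange that $h=G$ on $\mathcal N$ and $h<\sqrt q$ on $\mathbb S\setminus\mathcal N$.

**A reference pair.** For a coupling $(X,Y)$ of $Q^\top\#\nu_0$ and $\nu_0$, we have $V=MQ$ with $M=\mathbb E[Y(QX)^\top]$, and
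$$
0\le\mathbb E|Y-MQX|^2=q-\|M\|^2 .
$$
In case of equality $M$ is orthogonal and preserves $\nu_0$. Since the weights are distinct, $M=I$. So for this pair $h<\sqrt q$ on the compact set $\mathbb S\setminus\mathcal N$.

Replace each source atom by a smooth probability density $\theta_j$ with mean $Q^\top b_j$, supported within $r(b_j)/2$ of that point. Set $\mu_0=\sum\alpha_j\theta_j$. If the supports are small enough, $h_{\mu_0,\nu_0}<\sqrt q$ on $\mathbb S\setminus\mathcal N$. The shapes of the $\theta_j$ are free, and we choose them so that $\mu_0$ has no symmetry.

**The ridge terms.** Number the ridge terms of $G$ by $n\ge1$, interleaving the two lists if $q=2$, and absorb $\|Q_k\|$ into $w_n$. For the $n$-th term, apply Lemma 4.2 to $A_n$ and $\beta_n$ with $\rho=r\eta/(1+C)$. Then transform the two measures as follows:

- dilate them by $t_n$, a fixed small multiple of $r(c_n)$;
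- translate them by $Q^\top c_n$ and $c_n$ respectively;
- multiply them by $m_n=\eta^2w_n/(\rho\Lambda t_n^2)=O(\eta n^4w_n)$.

Dilation multiplies $h$ by $t_n^2$, and translation adds a linear function. We obtain a cluster at $c_n$ whose function $h$ is the $n$-th ridge term plus a linear function of norm $O(m_n)$. The total mass $m$ of these clusters is $O(\eta)$.

**The linear term.** At $b_j$, place the target $(1-m)\alpha_j\delta_{b_j}$ and the source $(1-m)\alpha_j\theta_j$ translated by $\Delta^\top b_j$, where $\Delta\in\mathbb R^{q\times p}$. Each of these clusters has a single coupling. Together they contribute $(1-m)\langle Q+\Delta,P\rangle$.

The linear part of $G$ is $\langle Q+O(\eta),P\rangle$. So some $\Delta=O(\eta)$ makes all the contributions sum to $G$. Let $\mu,\nu$ be the sums of all the clusters. For small $\eta$, Lemma 4.3 gives $h_{\mu,\nu}=G$ on $\mathcal N$.

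**Verification.** Both are compactly supported probability measures, and $\nu$ does not depend on $S$. The $C^k$ norm of the $n$-th source density is at most $m_n$ times a polynomial in $n$. The series therefore converges in every $C^k$, and $\mu$ has a smooth density.

As $\eta\to0$, the pair $(\mu,\nu)$ tends to $(\mu_0,\nu_0)$ in $W_2$, uniformly in $S$. For $\eta$ small enough, independently of $S$, we conclude that $h_{\mu,\nu}<\sqrt q$ on $\mathbb S\setminus\mathcal N$. By Memo 2.2, neither measure has a symmetry. ∎

## 5 The planar case

The restriction $q\ne2$ in Theorem 4.1(i) is necessary. On $\mathbb R^{2\times p}$, consider the operator
$$
\mathcal D=\sum_{j,l=1}^p(P_{1j}P_{2l}-P_{1l}P_{2j})\frac{\partial^2}{\partial P_{1j}\,\partial P_{2l}} .
$$
Its coefficients, contracted with a rank-one Hessian $E\otimes E$, give $\det(EP^\top)$. A direct computation shows that
$$
\mathcal D\|P\|=-\frac{\det(PP^\top)}{\|P\|^{3}} .\tag{4}
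$$

**Theorem 5.1 (A differential inequality for planar targets).** *Let $q=2$. For all $\mu,\nu$ with finite second moments,*
$$\mathcal Dh_{\mu,\nu}\ge0$$
*in the sense of distributions. Consequently, if $h^*>0$, then $\mathcal A(\mu,\nu)$ has measure zero in $\mathbb S$.*

The inequality comes from the next lemma. Its proof combines Minty's parametrization of monotone sets [12] with the fact that a simple planar polygon has nonzero area.

**Lemma 5.1.** *Let $\ell\ge3$, and let $x_i,y_i\in\mathbb R^2$ and $\phi_i,\psi_i\in\mathbb R$ for $i\in\mathbb Z/\ell\mathbb Z$. Suppose that $s_{ij}=\phi_i+\psi_j-\langle x_i,y_j\rangle$ is nonnegative and vanishes exactly when $j\in\{i-1,i\}$. Then $M=\sum_i(y_i-y_{i-1})x_i^\top$ satisfies $\det M\ge0$.*

*Proof.* First, $\operatorname{tr}M=\sum(\psi_i-\psi_{i-1})=0$. Also $x_i\ne x_{i+1}$: otherwise two rows of $s$ would differ by a constant, and they would be equal because they share a zero. Likewise $y_{i-1}\ne y_i$.

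Let $\Gamma$ be the set of pairs $(a,b)$ of probability vectors with $a^\top sb=0$. The zeros of $s$ form a cycle of length $2\ell\ge6$, so $\Gamma$ is a circle made of $2\ell$ segments. Map $(a,b)$ to $(x,y)=(\sum a_ix_i,\sum b_jy_j)$. The segments are mapped injectively onto $\{x_i\}\times[y_{i-1},y_i]$ and $[x_i,x_{i+1}]\times\{y_i\}$. For two points of $\Gamma$,
$$
\langle x-x',y-y'\rangle=a^\top sb'+a'^\top sb\ge0 .\tag{5}
$$

Let $B$ be symmetric positive definite. We claim that $x+By$ is injective on $\Gamma$. If $x+By=x'+By'$, the left side of (5) equals $-\langle B(y-y'),y-y'\rangle$. Hence $y=y'$, $x=x'$, and $(a+a')^\top s(b+b')=0$. The last equality puts both points on the same segment, so they coincide.

The image of $\Gamma$ is thus a simple closed polygon. Its signed area,
$$
\tfrac12\oint\det(x,dx)+\tfrac12\det B\oint\det(y,dy)+\sum_i\det\big(x_i,B(y_i-y_{i-1})\big),
$$
is nonzero. By connectedness its sign does not depend on $B$.

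Write $Ju=(u_2,-u_1)$. For a unit vector $u$, take $B=t\,uu^\top+t^{-1}(Ju)(Ju)^\top$, which has determinant 1. As $t\to\infty$, the area is $t\,u^\top MJu+O(1)$. So the quadratic form $u^\top MJu$ does not change sign. Since $\operatorname{tr}M=0$, the matrix $MJ$ is symmetric. Therefore $\det M=\det(MJ)\ge0$. ∎

> **Memo 5.1.** (a) *Strict complementarity* [7]. A finite transport problem has an optimal plan and optimal potentials such that the plan is positive exactly on the pairs where the dual constraint is tight.
>
> (b) *Alexandrov's theorem* [6, Section 6.4]. A convex function has a second-order Taylor expansion almost everywhere. The Hessian in this expansion is the density of the absolutely continuous part of the distributional Hessian.
>
> (c) A compact subset of an $n$-manifold has topological dimension at most $n$, with equality if and only if it has nonempty interior [10, Chapter IV].

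*Proof of Theorem 5.1.* Since $h$ is continuous in $(\mu,\nu)$, it suffices to prove the inequality for finitely supported measures. Then $h$ is the support function of the polytope $\{V_\pi\}$, and
$$
D^2h=\sum_e\frac{E_e\otimes E_e}{\|E_e\|}\,\mathcal H^{2p-1}|_{N_e}.
$$
Here $e$ runs over the edges of the polytope, $E_e$ is the difference of the endpoints of $e$, and $N_e$ is its normal cone. We must show that $\det(E_eP^\top)\ge0$ for $P$ in the relative interior of $N_e$.

For such a $P$, the plans attaining $h(P)$ are exactly those with $V_\pi\in e$. Take a plan and potentials as in Memo 5.1(a), and consider the bipartite graph of tight pairs. A cycle $(x_i,y_i)_i$ of this graph defines a perturbation of the plan that is admissible with both signs and preserves optimality. It changes $V$ in the direction $\sum(y_i-y_{i-1})x_i^\top$, so this matrix is a multiple of $E_e$.

Some cycle gives a nonzero multiple, because the difference of two optimal plans is a linear combination of cycles. Take a shortest such cycle. It has no chord, since a chord would split it into two shorter cycles whose matrices add up to its own.

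If this cycle has length 4, then $E_e$ has rank one and $\det(E_eP^\top)=0$. Otherwise Lemma 5.1, applied to the points $Px_i$ and $y_i$, gives $\det(E_eP^\top)\ge0$. This proves the inequality.

Now let $\mu,\nu$ be general. On the cone over $\mathcal A$ we have $h=h^*\|\cdot\|$. At almost every point of this cone, the cone has density one and $h$ has a second-order expansion. This expansion must agree with that of $h^*\|\cdot\|$. Since $\mathcal Dh$ is a nonnegative measure, Memo 5.1(b) and (4) give $\det(PP^\top)=0$ almost everywhere on the cone. The cone is therefore a null set. ∎

**Corollary 5.1 (Sharp dimension of the set of optimal plans).** *Over all pairs with finite second moments in which $\mu$ has a density, the topological dimension satisfies*
$$
\max_{\mu,\nu}\ \dim\mathrm{Opt}(\mu,\nu)=\begin{cases}pq-1&\text{if }q\ne2,\\ pq-2&\text{if }q=2.\end{cases}
$$
*The maximum is attained by compactly supported measures without symmetry, with $\mu$ smooth.*

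*Proof.* If $\nu$ is a Dirac mass there is a single plan. Otherwise, by Proposition 2.1, $\mathrm{Opt}$ is homeomorphic to a compact subset of $\mathbb S$, which has dimension $pq-1$. When $q=2$ this subset has empty interior by Theorem 5.1, and Memo 5.1(c) applies. Theorem 4.1, with the full balls, attains both bounds. ∎

## 6 Conclusion: perspectives and open questions

The two parts of Problem 1 have opposite answers. Surjectivity is automatic between densities. Uniqueness fails for asymmetric log-concave densities. With a smooth source and a general target, the optimal alignments near $Q$ obey no restriction other than compactness, unless the target is planar.

**Regular targets.** The target in Theorem 4.1 has countably many atoms, which the hypotheses of [16] allow. Between two densities on $\mathbb R^d$, we only obtain dimension $d(d-1)/2$, from Theorem 3.1. We do not know whether the values of Corollary 5.1 are attained in that class.

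**Global restrictions.** Theorem 4.1 prescribes subsets of a small ball. It would be interesting to know which large subsets of $\mathbb S$ occur.

**The squared Euclidean case.** That problem also has a matrix formulation [16, Section 4.2.3], but its cost contains the term $|x|^2|y|^2$. The cells in Lemma 4.2 are then curved, and the closed form is lost. The analogue of Corollary 5.1 for this cost remains open.

## 7 Proofs of claims

### 7.1 Proof of Lemma 4.3 – Additivity

Write $\hat c=Q^\top c$. For $P$ close to $Q$ we have $\|P\|_{\rm op}\le2$ and, for all distinct centers $c,c'$,
$$
\Sigma(c,c'):=\tfrac12\langle P\hat c,c\rangle+\tfrac12\langle P\hat c',c'\rangle-\langle P\hat c,c'\rangle\ge\tfrac14|c-c'|^2 .
$$
Indeed, for two of the collinear centers $c_n$, the left side equals $\frac12P_{11}|c-c'|^2$. For the other pairs, $|c-c'|$ is bounded below, and $\Sigma(c,c')\to\frac12|c-c'|^2$ uniformly as $P\to Q$.

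For each cluster, use local coordinates $x=\hat c+a$ and $y=c+b$. Kantorovich duality gives potentials with $u_c(a)+v_c(b)\ge\langle Pa,b\rangle$, with equality on an optimal plan of the cluster. This cost is bounded by $2r(c)^2$. Taking the potentials conjugate to each other, we can normalize them so that $|u_c|\le2r(c)^2$ and $|v_c|\le4r(c)^2$. Define
$$
u(\hat c+a)=\tfrac12\langle P\hat c,c\rangle+\langle Pa,c\rangle+u_c(a),\qquad
v(c+b)=\tfrac12\langle P\hat c,c\rangle+\langle P\hat c,b\rangle+v_c(b).
$$
For $x=\hat c+a$ and $y=c'+b$,
$$
u(x)+v(y)-\langle Px,y\rangle=\Sigma(c,c')+\langle Pa,c-c'\rangle+\langle P(\hat c'-\hat c),b\rangle+u_c(a)+v_{c'}(b)-\langle Pa,b\rangle .
$$
If $c=c'$, this is the slack of the cluster. If $c\ne c'$, it is at least $(\frac14-\frac4{100}-\frac8{10^4})|c-c'|^2>0$. So $(u,v)$ is a bounded feasible dual pair, and it is tight on the sum of the optimal plans of the clusters. That sum is therefore optimal. The identity extends to a cone by homogeneity. ∎

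### 7.2 Proof of Proposition 4.1 – Expansion in ridge terms

We write $\bar f(t)=\int f(t,z_2,\dots,z_p)\,dz_2\cdots dz_p$ for the first marginal of a function on $\mathbb R^p$.

> **Memo 7.1 (Radial functions with a given marginal).** Every even smooth $\varphi$ supported in $[-5,5]$ equals $\bar f$ for a smooth radial $f$ supported in $\{|z|\le5\}$, with $\|f\|_{C^k}\le C_k\|\varphi\|_{C^{k+p+1}}$.
>
> Indeed, set $\hat f(\xi)=\hat\varphi(\sqrt{\xi\cdot\xi})$. This function is entire because $\hat\varphi$ is even, and $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le|\operatorname{Im}\xi|$. The Paley-Wiener-Schwartz theorem [9, Theorem 7.3.1] gives the support, and Fourier inversion gives the bound.

**Step 1: a profile whose translates sum to one.** Fix an even smooth $\chi:\mathbb R\to[0,1]$, equal to 1 on $[-4,4]$ and supported in $[-5,5]$. Fix a profile $\beta_*$ that is positive on $\{|z|<6\}$.

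For $\varepsilon$ the inverse of an integer, put $R_\varepsilon\varphi(t)=\varepsilon\sum_{j\in\mathbb Z}\varphi(t+j\varepsilon)$. For $\varphi\in C_c^\infty$, these Riemann sums converge to the constant $\int\varphi$, uniformly with all derivatives. The even function
$$\chi\cdot\frac{1-R_\varepsilon\bar\beta_*}{R_\varepsilon\chi}$$
thus tends to zero in $C^\infty$. Add to $\beta_*$ the radial function with this marginal. For a small $\varepsilon<1$, now fixed, we obtain a profile $\beta$ that is positive on $\{|z|<6\}$ and satisfies $R_\varepsilon\bar\beta=1$.

Define
$$
K(t,s)=\varepsilon\sum_{|j|\le8/\varepsilon}\kappa_\beta(t+j\varepsilon s)-k_1t-k_2s,
$$
with $k_1,k_2$ chosen so that $K(0,1)=\partial_tK(0,1)=0$. Since $\kappa_\beta''=\bar\beta$, the function $\partial_t^2K(t,1)$ is a partial sum of $R_\varepsilon\bar\beta=1$. It equals 1 for $|t|\le2$, and it is less than 1 for $2+\varepsilon<|t|\le3$. Hence
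$$
K(t,1)\le t^2/2,\quad\text{with equality for }|t|\le2\text{ and strict inequality for }|t|\ge3.\tag{6}
$$

**Step 2: coordinates.** Identify $P_0^\perp\subset\mathcal E$ with $\mathbb R^D$. The derivative of $L$ at $P_0$ in the direction $P_0$ is 1. So near $P_0$, the hypersurface $\{L=1\}$ is a smooth graph $\{v+\sigma(v)P_0:|v|<v_0\}$ with $\sigma(0)=1$. We take $v_0\le1$ so small that $\frac12\le\sigma\le2$.

The cone over this graph is the neighborhood in the statement. On it, write
$$
P=L(P)\,(\eta z+sP_0),\qquad s=\sigma(\eta z),\qquad\zeta=(z,s)\in\mathbb R^{D+1}.
$$
Note that $L(P)\zeta$ is a linear function of $P$, of norm at most $1/\eta$.

**Step 3: the leading term.** Let $\xi$ range over $\frac12\mathbb Z^{D+1}\setminus\{0\}$ and put $\omega_\xi=\xi/|\xi|$. Consider positive weights $w_\xi$ that depend only on $|\xi|$ and sum to $D+1$. They will be chosen in Step 4. By the symmetries of the lattice, $\sum w_\xi\omega_\xi\omega_\xi^\top=I$. Define
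$$
F(z,s)=\sum_\xi w_\xi K(\langle\omega_\xi,\zeta\rangle,s)-\frac s2,\qquad
H_\eta(z)=\frac{|z|^2}{s+\sqrt{s^2+\eta^2|z|^2}}-F(z,s)\ \ \text{at }s=\sigma(\eta z).
$$
Then
$$
\|P\|-\langle P_0,P\rangle-\eta^2L(P)F(\zeta)=\eta^2L(P)H_\eta(z).\tag{7}
$$
The function $\langle P_0,P\rangle+\eta^2L(P)F(\zeta)$ has the form (3). It has one ridge term for each pair $(\xi,j)$, with weight $\varepsilon w_\xi$, profile $\beta$ and a direction of norm $O(1/\eta)$.

At $\eta=0$,
$$
H_0(z)=\sum_\xi w_\xi\Big(\tfrac12\langle\omega_\xi,(z,1)\rangle^2-K(\langle\omega_\xi,(z,1)\rangle,1)\Big).
$$
By (6) and the density of the $\omega_\xi$ in the sphere,
$$
H_0\ge0,\qquad H_0=0\ \text{ on }\{|z|\le1\},\qquad H_0>0\ \text{ on }\{|z|\ge3\}.\tag{8}
$$
Since $K$ grows linearly, we also have
$$
H_\eta(z)\ge\tfrac15|z|^2-C'(1+|z|)\tag{9}
$$
on the whole neighborhood, with $C'$ independent of $\eta$.

**Step 4: an exact correction.** Let $\mathcal B$ be a closed ball of the unit sphere, centered at $P_0$, on which $|z|\le1$. A closed set $S\subset\mathcal B$ corresponds to a compact set $S'\subset\{|z|\le1\}$.

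We use Whitney's construction of a smooth function with a given zero set. Fix a countable base of open balls of $\mathbb R^D$. Fix smooth functions $\varphi_k\ge0$, positive exactly on the $k$-th ball, with $\|\varphi_k\|_{C^k}\le2^{-k}$. Let $\Phi$ be the sum of those $\varphi_k$ whose ball misses $S'$. Then $\Phi\ge0$ vanishes exactly on $S'$.

On $\{|z|\le4\}$ put
$$
\Theta=\eta^{-1}(H_\eta-H_0)-\Phi .
$$
The function $H_\eta(z)$ is jointly smooth in $(\eta,z)$, and it involves the weights only through an average over directions. So each $C^k$ norm of $\Theta$ is bounded independently of small $\eta$, of $S$ *and of the weights*.

Multiply $\Theta(z)$ by a fixed cutoff that equals 1 on $\{|z|\le3,\ \frac12\le s\le2\}$ and is supported in $\{|z|<4,\ 0<s<3\}$. Add the reflection of the product under $\zeta\mapsto-\zeta$. Then subtract a multiple of a fixed even bump supported in $\{|\zeta|<\frac12\}$, so that the mean is zero. Expanding the result in a Fourier series on $[-2\pi,2\pi]^{D+1}$ gives
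$$
\Theta(z)=\sum_{\xi\neq0}a_\xi\cos\langle\xi,\zeta\rangle\qquad\text{for }|z|\le3,\ \tfrac12\le s\le2 .
$$
The uniform bounds give $|a_\xi|\le b(|\xi|)$, for a positive rapidly decreasing function $b$ that does not depend on $\eta$, $S$ or the weights. We now fix the weights by taking $w_\xi$ proportional to $(1+|\xi|)^{p+3}b(|\xi|)$.

Let $f_\lambda$ be the radial function whose marginal is the second derivative of $\chi(t)\cos(\lambda t)$. It has integral zero, and
$$
\int(t+z_1)_+f_\lambda(z)\,dz=\chi(t)\cos(\lambda t),\qquad\|f_\lambda\|_{C^k}\le C_k(1+\lambda)^{k+p+3}.
$$
In the ridge term $(\xi,0)$, replace $\beta$ by
$$
\beta+\frac{\eta\,a_\xi}{\varepsilon w_\xi}\,f_{|\xi|}.
$$
The perturbation is $O(\eta)$ uniformly in $\xi$ and $S$. It is supported in $\{|z|\le5\}$, where $\beta$ is bounded below. For small $\eta$ we therefore obtain a profile, with $C^k$ norm $O((1+|\xi|)^k)$.

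Listing the pairs $(\xi,j)$ by increasing $|\xi|$ gives a function $g$ of the form (3), with the required bounds. Only its profiles depend on $S$.

**Step 5: conclusion.** The replacement adds $\eta\Psi$ to $F$, where
$$
\Psi(\zeta)=\sum_\xi a_\xi\,\chi(\langle\omega_\xi,\zeta\rangle)\cos\langle\xi,\zeta\rangle,\qquad|\Psi|\le\sum_\xi b(|\xi|)<\infty .
$$
By (7),
$$
\|P\|-g(P)=\eta^2L(P)\big(H_\eta(z)-\eta\Psi(\zeta)\big).
$$
If $|z|\le3$, then $|\zeta|\le4$ and $\Psi(\zeta)=\Theta(z)$. The bracket equals $H_0+\eta\Phi$. By (8), it is nonnegative and vanishes exactly on $S'$.

By (9), the bracket is positive for $|z|\ge R$, with $R$ independent of $\eta$ and $S$. On $\{3\le|z|\le R\}$ it converges to $H_0>0$ as $\eta\to0$, uniformly in $z$ and $S$. It is therefore positive there for small $\eta$. ∎
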